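# Machine-Learning Aided Peer Prediction without Redundancy: Near-Optimal Incentives from Few Workers or Many

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Chen showed that a learned classifier can replace the peer in peer prediction. Their truthfulness theorem requires a sufficiently large crowd with identical error rates, a known label prior, and some re-assigned tasks. We remove these requirements and bound, from both sides, how strong the incentive can be.

For a concept class of VC dimension $d$, we give a mechanism for any $N\ge d+4$ workers, each labeling one distinct task. Truthful reporting is a strict Bayesian Nash equilibrium whenever features and labels are dependent, which is also necessary. Suppose that some concept has covariance $\gamma$ with the label and each worker's error rates sum to at most $1-\delta$. Put $\rho=N\delta^2\gamma^2/d$. With payments in $[0,1]$, the best loss that can be guaranteed for a lie is $\Theta(\delta\gamma)$ when $\rho$ is large. When $\rho$ and $\gamma$ are small and $d\ge3$, it is
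$$\delta\gamma\sqrt\rho\,\max\{\rho,\gamma\}^{\Theta(d)}.$$
Our mechanism attains both rates without knowing $\gamma$ or $\delta$.

## 1 INTRODUCTION

A principal who buys labels from a crowd usually cannot check them. Peer prediction deals with this by giving a task to several workers and comparing their answers. Liu and Chen [1] observed that feature vectors offer another source of comparison: a classifier trained on the other workers' reports.

Their main result [1, Theorem 4.2] makes truthful reporting a strict Bayesian Nash equilibrium (BNE) when a class of finite VC dimension contains a classifier that beats random guessing. The proof waits for the classifier and the estimated error rates to converge. The number of workers therefore depends on the difficulty of the problem, and some tasks must still be assigned twice.

We show that truthfulness does not have to wait for convergence. Our score never rewards a lie in expectation against truthful peers, however poor the classifier is. Learning determines only the size of the incentive. This gives four improvements.

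1. **No redundancy or prior knowledge.** No task is re-assigned. The label prior is unknown, and each worker may have his own unknown error rates.
2. **The weakest possible condition.** Strict truthfulness holds exactly when features and labels are dependent.
3. **A fixed crowd.** With $d+4$ workers the incentive has an explicit positive lower bound, however weak the classifier and however noisy the workers. This is impossible with $d+2$.
4. **The trade-off between workers and payment.** We bound the incentive for every $N\ge d+4$. The bound is optimal up to a constant factor for large crowds, and up to a constant factor in the exponent in the regime of small $\rho$ and $\gamma$.

Section 2 gives the model and Section 3 the score. Section 4 proves the main theorem, using learners constructed in Section 5. Section 6 proves the limits. Sections 7 and 8 treat permutation strategies and effort, and Section 9 concludes.

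### 1.1 Related work

Peer prediction begins with Miller et al. [2]. Dasgupta and Ghosh [3] and Shnayder et al. [4] reward agreement on a shared task and subtract agreement across unrelated tasks. Kong [5] obtains exact guarantees from finitely many tasks by multiplying two independent estimates of one determinant. Sharp task counts for finite alphabets appear in [6, 7]. Surrogate scoring rules [8] extend the error-rate estimation of [1] to heterogeneous agents, using many tasks with three agents each. Schoenebeck and Yu [9] learn the scoring function and obtain approximate strong truthfulness, even for continuous signals. All these mechanisms use shared tasks. Clinton et al. [10] reward disjoint data sets, but their prior-free equilibrium is approximate.

Our score borrows the subtraction of [3, 4], which Liu and Guo [11] applied to classifiers and noisy labels, and the product idea of [5]. Detecting dependence by squared covariances is the principle behind kernel independence statistics [12].

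Learning a slight advantage from few examples was studied in [13, 14] for labels generated by a concept in the class. Here labels may be only weakly correlated with the class. One of our learners starts from the identity behind polynomial proofs of Sauer's lemma [15]. It needs $d$ unlabeled points, whereas the general sample compression scheme of [16] has size $O(d^2\log^2d)$. Another learner guesses a labeling of unlabeled points, as in [17], and then optimizes locally. One lower bound uses the second-moment method from minimax testing [18].

## 2 PROBLEM FORMULATION

There are $N$ tasks $(x_i,y_i)$, drawn i.i.d. from an unknown distribution $\mathcal D$ on $\mathcal X\times\{-1,+1\}$. Here $\mathcal X$ is a Borel subset of a Euclidean space, and the label probabilities $\mathcal P_+,\mathcal P_-$ are positive. The principal sees the features. She has a nonempty class $\mathcal F$ of Borel classifiers of VC dimension at most $d$, where $d\ge1$. To avoid measurability questions we take $\mathcal F$ countable.

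For any $h:\mathcal X\to\{-1,+1\}$ write $\operatorname{cov}(h)=\operatorname{Cov}(h(x),y)\in[-1,1]$. The *edge* of $\mathcal D$ is $\sup_{f\in\mathcal F}|\operatorname{cov}(f)|$.

### 2.1 Agent model

Worker $i$ receives only task $i$. His signal $\tilde y_i$ is $y_i$, flipped independently with probability $p_{i,+}$ if $y_i=+1$ and $p_{i,-}$ otherwise. We assume $\delta_i:=1-p_{i,+}-p_{i,-}>0$. Since $\mathbb E[\tilde y_i\mid x_i,y_i]=\delta_iy_i+p_{i,-}-p_{i,+}$,
$$\operatorname{Cov}(h(x_i),\tilde y_i)=\delta_i\operatorname{cov}(h).\tag{1}$$
For $\gamma,\delta\in(0,1]$, a *$(\gamma,\delta)$-instance* has edge at least $\gamma$ and all $\delta_i\ge\delta$.

A strategy maps the signal to a possibly random report $\hat y_i$, and expected payments average over the features. This follows the strategy space of [1] and the proof of its main theorem. Equation (2) of [1] also conditions on $x_i$, and we do not adopt that reading. Under it, no mechanism is strictly truthful when $\mathcal D$ is fixed and $y$ is a function of $x$, because the signal is then pure noise given $x_i$.

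### 2.2 The principal's design objective

A mechanism pays worker $i$ an amount $S_i\in[0,1]$ that depends on the features, the reports and its own randomness. Let $S_i(s)$ be his payment for reporting $s$ when the others are truthful. Misreporting signal $s$ costs him
$$L_i(s)=\mathbb E\big[\mathbb 1(\tilde y_i=s)\,(S_i(s)-S_i(-s))\big].$$
The *margin* is $\min_{i,s}L_i(s)$. Truthful reporting is a strict BNE exactly when the margin is positive. The principal wants a large margin, since it determines the price of effort (Section 8).

Let $g_i=S_i(+1)-S_i(-1)$. Since $s\,\mathbb 1(\tilde y_i=s)=(\tilde y_i+s)/2$,
$$L_i(s)=\tfrac12\big(\mathbb E[\tilde y_ig_i]+s\,\mathbb E[g_i]\big).\tag{2}$$

## 3 OUR APPROACH

### 3.1 A scoring function that is safe for every classifier

Let $N\ge d+4$ and $m=\lfloor N/(d+4)\rfloor$. For worker $i$, divide the other tasks in a fixed way into:

- one *anchor*, whose feature we call $x_0$;
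- $m$ *validation pairs* $(j,j')$;
- a *training block* of $R=N-2-2m$ tasks.

Since $m\ge1$, we have $R\ge N-4m\ge Nd/(d+4)$. Hence
$$m\ge N/(10d),\qquad R\ge\max\{d,N/5\}.\tag{3}$$

Let $h$ be any random classifier computed from the training block. For a pair $(j,j')$ put
$$Z_j(h)=\hat y_j\,\frac{h(x_j)-h(x_{j'})}2\in\{-1,0,1\}.$$
The validation pairs vote on whether $h$ or $-h$ should be trusted. Let $\phi(u)$ be $u/(3\sqrt m)$ truncated to $[-1,1]$, and set
$$\omega=\phi\Big(\sum_{\text{validation pairs}}Z_j(h)\Big),\qquad S_i=\frac12+\frac{\omega\,\hat y_i\,(h(x_i)-h(x_0))}4.\tag{4}$$

**Lemma 3.1.** *Let $Z_1,\dots,Z_m\in\{-1,0,1\}$ be independent, with all $\mathbb EZ_j\ge\kappa\ge0$. Then $\mathbb E\,\phi(\sum_jZ_j)\ge\min\{1,\kappa\sqrt m\}/8$.*

*Proof.* We can generate $Z_j$ by forcing it to $+1$ with probability $\mathbb EZ_j$ and otherwise drawing it from a symmetric law. Condition on the set of forced indices, and let $B$ be its size. The sum $Y$ of the remaining variables is symmetric, with $\mathbb EY^2\le m$. As $\phi$ is odd,
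$$\mathbb E\,\phi(Y+B)=\tfrac12\mathbb E[\phi(Y+B)-\phi(Y-B)].$$
The difference inside is nonnegative. It is at least $\frac23\min\{B/\sqrt m,1\}$ when $|Y|\le2\sqrt m$, an event of probability at least $3/4$. So the conditional expectation is at least $\frac14\min\{B/\sqrt m,1\}$.

Put $t=\min\{1,\kappa\sqrt m\}$. Then $B/\sqrt m$ stochastically dominates $U=\mathrm{Bin}(m,t/\sqrt m)/\sqrt m$, which has $\mathbb EU=t$ and $\mathbb EU^2\le2t$. Finally, $\mathbb E\min\{U,1\}\ge\mathbb E[U-U^2/4]\ge t/2$. ∎

**Lemma 3.2.** *If all $\delta_j\ge\delta$, then under the score (4), for both signals $s$,*
$$L_i(s)\ge\frac{\delta}{32}\,\mathbb E\Big[|\operatorname{cov}(h)|\,\min\Big\{1,\tfrac12\delta\sqrt m\,|\operatorname{cov}(h)|\Big\}\Big].$$

*Proof.* Given $h$, the vote $\omega$, the anchor and $(x_i,\tilde y_i)$ are independent. Thus $g_i=\omega(h(x_i)-h(x_0))/2$ has mean zero, and (1) and (2) give
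$$L_i(s)=\frac{\delta_i}4\,\mathbb E\big[\operatorname{cov}(h)\,\mathbb E[\omega\mid h]\big].\tag{5}$$
Also $\mathbb E[Z_j(h)\mid h]=\delta_j\operatorname{cov}(h)/2$ by (1). Apply Lemma 3.1 to the $Z_j(h)$, or to their negatives if $\operatorname{cov}(h)<0$. ∎

### 3.2 Learning preliminaries

We use two standard facts. Sauer's lemma says that $\mathcal F$ realizes at most $(ek/d)^d$ labelings of $k\ge d$ points. The second fact is Dudley's entropy bound combined with Haussler's packing bound.

**Lemma 3.3** (see [19, Section 13.3]). *Let $\mathcal A$ be a family of subsets of $\{1,\dots,r\}$ that contains $\emptyset$ and has VC dimension at most $d$. Suppose each member has at most $vr$ elements, where $v\le1$. For independent uniform signs $\varepsilon_j$ and absolute constants $C,C'$,*
$$\mathbb E\sup_{A\in\mathcal A}\Big|\frac1r\sum_{j\in A}\varepsilon_j\Big|\le C\sqrt{\frac{d\,v\log(e/v)}r}\le C'v^{1/3}\sqrt{\frac dr}.$$

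## 4 MECHANISM AND RESULTS FOR ELICITING TRUTHFUL REPORTS

### 4.1 Which distributions are elicitable?

If $x$ and $y$ are independent, then $g_i$ is independent of $\tilde y_i$ in every mechanism. So $L_i(+1)$ and $L_i(-1)$ cannot both be positive. Without re-assignment, dependence is therefore necessary.

The ML elicitability conditions of [1] are stronger. They ask for $f^*\in\mathcal F$ with risk $\frac12-\Delta<\frac12$ and class-conditional errors $e_+,e_-\le\frac12$. Then
$$\operatorname{cov}(f^*)=4\mathcal P_+\mathcal P_-(1-e_+-e_-)\ge4\mathcal P_+\mathcal P_-\Delta.$$
Both parts of Theorem 4.2 thus apply under those conditions, with $\gamma=4\mathcal P_+\mathcal P_-\Delta$.

### 4.2 Main mechanism

The following proposition is proved in Section 5.

**Proposition 4.1.** *There are three randomized learners, depending only on $\mathcal F$ and $d$, whose output $h$ on a truthfully reported block of $R\ge d$ tasks satisfies the following.*

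- *(A) If $x$ and $y$ are dependent, then $\Pr(\operatorname{cov}(h)\ne0)>0$.*
- *(B) On a $(\gamma,\delta)$-instance, $\mathbb E[\operatorname{cov}(h)^2]\ge(\gamma/2)^{2d+2}$.*
- *(C) Let $r=\lfloor R/3\rfloor$. Let the integer $\ell\ge0$ satisfy $2^\ell d\le r$ and $K_0d\,2^{-\ell/2}\le r\delta^2\gamma^2$, where $K_0$ is an absolute constant. On a $(\gamma,\delta)$-instance,*
$$\Pr\big(|\operatorname{cov}(h)|\ge\gamma/2\big)\ge2^{-\ell-3}/\Pi_\ell,$$
*where $\Pi_0=1$ and $\Pi_\ell=(e2^\ell)^d$ for $\ell\ge1$.*

**MECHANISM 1: Validated Machine Prediction (VMP)**

For each worker $i$:

1. Divide the other tasks as in Section 3.1.
2. Choose learner A, B or C uniformly at random, and run it on the training block to get $h$.
3. Pay according to (4).

**Theorem 4.2 (Main).** *There are absolute constants $c,K>0$ such that the following holds for every $N\ge d+4$.*

1. *If $x$ and $y$ are dependent, truthful reporting is a strict BNE of (VMP).*
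2. *Let $\rho=N\delta^2\gamma^2/d$ and $\mu=\max\{\rho,\gamma\}$. On every $(\gamma,\delta)$-instance, the margin of (VMP) is at least*
$$\begin{cases}c\,\delta\gamma&\text{if }\rho\ge K,\\[2pt] \delta\gamma\sqrt\rho\,(c\mu)^{3d+2}&\text{if }\rho<K.\end{cases}$$

*Intuition.* By Lemma 3.2, a failed attempt at learning does no harm. We may therefore use learners that succeed only rarely. Learner C makes up for missing data by guessing part of a good concept. Learner B takes over when there is too little data even for that.

*Proof.* Part 1 follows from (A) and Lemma 3.2 with $\delta=\min_j\delta_j$.

For part 2, (3) gives $\delta\gamma\sqrt m\ge\sqrt{\rho/10}$. The integrand in Lemma 3.2 is nonnegative, so for each one of the three learners,
$$L_i(s)\ge\frac\delta{96}\,\mathbb E\Big[|\operatorname{cov}(h)|\,\min\Big\{1,\frac{\sqrt\rho\,|\operatorname{cov}(h)|}{7\gamma}\Big\}\Big].\tag{6}$$
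Set $K=\max\{30K_0,60\}$, and take $c\le1/K$ sufficiently small.

*Case 1: $\rho\ge K\gamma^{2/3}$.* Let $\ell\ge0$ be the least integer with $2^\ell\ge(K/\rho)^2$. We check the hypotheses of (C), using $N/d\ge\rho/\gamma^2$.

- If $\rho\ge K$, then $\ell=0$ and $N/d\ge60$.
- If $\rho<K$, then $2^\ell\le2(K/\rho)^2$. As $\gamma^2\le(\rho/K)^3$, we get $N/d\ge K(K/\rho)^2\ge30\cdot2^\ell$.

In both situations (3) gives $R\ge6$ and $r\ge R/6\ge N/30\ge2^\ell d$. Moreover,
$$r\delta^2\gamma^2\ge\rho d/30\ge K_0d\,2^{-\ell/2}.$$
Now (C) and (6) give
$$L_i(s)\ge\frac{\delta\gamma}{192}\,\min\Big\{1,\frac{\sqrt\rho}{14}\Big\}\,\frac{2^{-\ell-3}}{\Pi_\ell}.$$
For $\rho\ge K$ this is at least $c\delta\gamma$. For $\rho<K$ the last factor is at least $\frac18e^{-d}\big(\rho^2/(2K^2)\big)^{d+1}$, so $L_i(s)\ge\delta\gamma\sqrt\rho\,(c\rho)^{2d+2}$. This suffices, because here $\mu=\rho$ and $c\rho\le1$.

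*Case 2: $\rho<K\gamma^{2/3}$.* Since $\rho<K$, $K\ge49$ and $\gamma,|\operatorname{cov}(h)|\le1$, the minimum in (6) is at least $|\operatorname{cov}(h)|\sqrt{\rho/K}$. By (B),
$$L_i(s)\ge\frac{\delta\gamma\sqrt\rho}{192\sqrt K}\Big(\frac\gamma2\Big)^{2d+1}.$$
Finally, $\mu\le K\gamma^{2/3}\le K$, so $\gamma^{2d+1}\ge(\mu/K)^{3d+2}$. ∎

## 5 LEARNING THE REFERENCE CLASSIFIER

### 5.1 Learner A: a random box

List the open boxes with rational corners as $Q_1,Q_2,\dots$. Output $2\cdot\mathbb 1_{Q_k}-1$ with probability $2^{-k}$.

*Proof of (A).* Suppose all these classifiers have covariance zero. Then the finite signed measure $Q\mapsto\mathbb E[\mathbb 1_Q(x)(y-\mathbb Ey)]$ vanishes on the whole space and on a $\pi$-system generating the Borel sets. It is therefore zero, so $x$ and $y$ are independent. ∎

### 5.2 Learner B: a missing pattern

For every $u=(u_0,\dots,u_d)\in\mathcal X^{d+1}$, some sign vector differs from $(f(u_0),\dots,f(u_d))$ for all $f\in\mathcal F$. This also holds if $u$ has repeated points. Let $\sigma(u)$ be the lexicographically first such vector, and put $\sigma_J(u)=\prod_{j\in J}\sigma_j(u)$.

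Let $T$ be the first $d$ training features. Choose a nonempty $J\subseteq\{0,\dots,d\}$ uniformly. Output $h_{J,T}(x)=\sigma_J(u)$, where $u$ has $x$ in position $\min J$ and $T$ in the other positions. No reports are used, and the output need not lie in $\mathcal F$.

*Proof of (B).* Let $\eta(x)=\mathbb E[y\mid x]-\mathbb Ey$. Then $\operatorname{cov}(h)=\mathbb E[h\eta]$ and $\mathbb E\eta^2\le1$.

Fix $f\in\mathcal F$. For every $u$, some $j$ has $f(u_j)=-\sigma_j(u)$. Hence
$$0=\prod_{j=0}^d\big(f(u_j)+\sigma_j(u)\big)=\prod_{j=0}^df(u_j)+\sum_{J\neq\emptyset}\sigma_J(u)\prod_{j\notin J}f(u_j).$$
Multiply by $\prod_j\eta(u_j)$ and take the expectation over independent features $u_0,\dots,u_d$. The first term on the right becomes $\operatorname{cov}(f)^{d+1}$.

In the term for $J$, integrate over $u_{\min J}$ first. No factor $f$ involves this variable, so this integration produces $\operatorname{cov}(h_{J,T})$. By Cauchy–Schwarz, the term has absolute value at most
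$$\mathbb E_T\Big[|\operatorname{cov}(h_{J,T})|\prod_{t\in T}|\eta(t)|\Big]\le\big(\mathbb E_T[\operatorname{cov}(h_{J,T})^2]\big)^{1/2}.$$
There are fewer than $2^{d+1}$ sets $J$, so Jensen's inequality gives
$$|\operatorname{cov}(f)|^{d+1}\le2^{d+1}\big(\mathbb E_{J,T}[\operatorname{cov}(h_{J,T})^2]\big)^{1/2}.$$
Take the supremum over $f$. ∎

### 5.3 Learner C: guess, then optimize

Take $r$ pairs and $r$ further *spare* features from the training block.

1. Draw $\ell\ge0$ with probability $2^{-\ell-1}$. If $2^\ell d>r$, output a constant and stop.
2. Let $k=(2^\ell-1)d$. Choose uniformly one of the labelings that $\mathcal F$ realizes on the first $k$ spare features. Let $\mathcal V\subseteq\mathcal F$ consist of the concepts with this labeling.
3. Choose a uniform sign $\zeta$. Output an $f\in\mathcal V$ maximizing $\zeta\bar Z(f)$, where $\bar Z(f)$ is the average of $Z_j(f)$ over the $r$ pairs.

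*Proof of (C).* Fix $f^*\in\mathcal F$ with $|\operatorname{cov}(f^*)|\ge3\gamma/4$. Let $\mathcal V^*$ consist of the concepts that agree with $f^*$ on the first $k$ spare features. We have $\mathbb E\bar Z(f)=\bar\delta\operatorname{cov}(f)/2$, where $\bar\delta\ge\delta$ is the average of the relevant $\delta_j$. Define
$$\xi=\sup_{f\in\mathcal V^*}\Big|\bar Z(f)-\bar Z(f^*)-\tfrac12\bar\delta\big(\operatorname{cov}(f)-\operatorname{cov}(f^*)\big)\Big|.$$

Given the data, the learner picks the level $\ell$, the set $\mathcal V^*$ and the sign of $\operatorname{cov}(f^*)$ with probability at least $2^{-\ell-2}/\Pi_\ell$, by Sauer's lemma. Its output then satisfies $\zeta\operatorname{cov}(h)\ge3\gamma/4-2\xi/\delta$. It remains to prove
$$\mathbb E\xi=O\big(2^{-\ell/4}\sqrt{d/r}\big).\tag{7}$$
Indeed, for a large enough $K_0$ this gives $\mathbb E\xi\le\delta\gamma/16$. Then $\xi\le\delta\gamma/8$ with probability at least $1/2$, and (C) follows.

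Let $A_f=\{x:f(x)\ne f^*(x)\}$. These sets have VC dimension at most $d$, and
$$Z_j(f)-Z_j(f^*)=-\tilde y_jf^*(x_j)\mathbb 1_{A_f}(x_j)+\tilde y_jf^*(x_{j'})\mathbb 1_{A_f}(x_{j'}).$$
Condition on the spare features and symmetrize, which needs only independence of the pairs. The factors $\tilde y_jf^*(\cdot)$ are absorbed by the random signs, so Lemma 3.3 gives
$$\mathbb E\xi\le4\,\mathbb E\sup_{f\in\mathcal V^*}\Big|\frac1r\sum_j\varepsilon_j\mathbb 1_{A_f}(x_j)\Big|\le4C'\sqrt{\frac dr}\;\mathbb E\big[v_r^{1/3}\big].$$
Here $v_n$ is the largest fraction of the first $n$ points $x_j$ that lie in a single $A_f$ with $f\in\mathcal V^*$. This proves (7) for $\ell=0$.

Let $\ell\ge1$, so that $d\le k\le r$. An average over $r$ points is the mean of the averages over their $k$-subsets. Hence $\mathbb Ev_r\le\mathbb Ev_k$.

We bound $v_k$ by the classical double-sample argument. Match the $k$ spare features with the first $k$ points $x_j$, and swap each matched pair with probability $1/2$. This preserves their joint law. A fixed set containing at least $t$ of these $2k$ points avoids all spare positions with probability at most $2^{-t}$. By Sauer's lemma,
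$$\Pr(kv_k\ge t)\le(2ek/d)^d\,2^{-t}.$$
Summing these bounds over $t\ge1$, each capped at $1$, gives
$$\mathbb Ev_k\le\frac{d\log_2(2ek/d)+2}{k}=O(2^{-3\ell/4}).$$
Jensen's inequality yields $\mathbb E[v_r^{1/3}]=O(2^{-\ell/4})$, which proves (7). ∎

## 6 LIMITS OF ELICITATION WITHOUT REDUNDANCY

Define the best guaranteed margin by
$$M(N,d,\gamma,\delta)=\inf_{(\mathcal X,\mathcal F)}\ \sup_{\text{mechanisms}}\ \inf_{(\gamma,\delta)\text{-instances}}\text{margin},$$
where $\mathcal F$ has VC dimension at most $d$. The mechanism may know $\gamma$ and $\delta$. Constant payments show that $M\ge0$.

**Theorem 6.1.** *Let $\rho$ and $\mu$ be as in Theorem 4.2.*

1. *Always $M\le\delta\gamma/2$.*
2. *If $d\ge2$ and $\mu\le1/2$, then $M\le\delta\gamma\sqrt\rho\,(6\mu)^{d/2-1}$.*
3. *For each $d$ there is $\gamma_0>0$ such that $M=0$ whenever $N\le d+2$ and $\gamma\le\gamma_0$.*

Together with Theorem 4.2, this gives $M=\Theta(\delta\gamma)$ for $\rho\ge K$. It gives $M=\delta\gamma\sqrt\rho\,\mu^{\Theta(d)}$ for $d\ge3$ and $N\ge d+4$, once $\mu$ is below an absolute constant.

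In the proofs we average $g_1$ over the mechanism's randomness. It is then a $[-1,1]$-valued function of the features and the other reports. By (2), the margin is at most $\frac12\mathbb E[\tilde y_1g_1]$.

*Proof of part 1.* Let $x$ be a uniform sign, let $\mathcal F$ contain only the identity, and let $\mathbb E[y\mid x]=\gamma x$. Give all workers error rates $(1-\delta)/2$. Then $\mathbb E[\tilde y_1g_1]=\delta\gamma\,\mathbb E[x_1g_1]\le\delta\gamma$. ∎

*Proof of part 2.* Let $q\ge2$ be the power of two in $(1/(2\mu),1/\mu]$, and let $x$ be uniform on $\mathbb F_q^{d+1}$. For each linear hyperplane $H$, let $\mathcal F$ contain the classifier that is $+1$ exactly on $H$. There are $n_q\ge q^d$ hyperplanes. A shattered set is linearly independent and lies in a hyperplane, so the VC dimension is at most $d$.

The functions $\psi_H=\mathbb 1_H-1/q$ are centered and pairwise orthogonal. Each has variance $\nu=(q-1)/q^2\ge1/(2q)$. For each $H$ and each sign $\zeta$, define an instance by
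$$\mathbb E[y\mid x]=\zeta\,\frac{\gamma}{2\nu}\,\psi_H(x),$$
with all error rates $(1-\delta)/2$. This is valid because $\gamma/(2\nu)\le\gamma q\le1$, and its edge is $\gamma$. Put $\beta=\delta\gamma/(2\nu)$ and $\tau=\beta^2\nu\le\delta^2\gamma^2q/2$.

Let $\mathbb E_0$ refer to independent uniform features and signals. Averaged over uniform $(H,\zeta)$, the quantity $\mathbb E[\tilde y_1g_1]$ equals $\mathbb E_0[g_1\Psi]$, where
$$\Psi=\mathbb E_{H,\zeta}\Big[\zeta\beta\psi_H(x_1)\prod_{j=2}^N\big(1+\zeta\beta\psi_H(x_j)\tilde y_j\big)\Big].$$
In $\mathbb E_0\Psi^2$, orthogonality at $x_1$ removes all terms with different hyperplanes. Therefore
$$\mathbb E_0\Psi^2=\frac\tau{n_q}\cdot\frac{(1+\tau)^{N-1}-(1-\tau)^{N-1}}2\le\frac{N\tau^2e^{N\tau}}{q^d}.$$
We have $N\tau\le\rho dq/2\le d/2$ and $\tau\sqrt N\le\delta\gamma\sqrt{\rho d}\,q/2$. By Cauchy–Schwarz, some instance has margin at most
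$$\tfrac14\,\delta\gamma\sqrt\rho\;\sqrt d\,e^{d/4}q^{1-d/2}\le\tfrac e4\,\delta\gamma\sqrt\rho\,(e/q)^{d/2-1},$$
where we used $\sqrt d\le e^{d/4}$. Since $e/q<6\mu$, the claim follows. ∎

This bound holds even if the principal knows the feature distribution, the label prior and all error rates.

*Proof of part 3.* The value $M$ is nondecreasing in $\gamma$ and $\delta$. If the claim fails, some $N\le d+2$ has $M(N,d,\gamma,1)>0$ for all $\gamma>0$. We examine only worker 1, so we may add tasks that $g_1$ ignores and assume $N=d+2$.

For a prime $q>d$, let $\mathcal X=\mathbb F_q^2$. For each polynomial $p$ of degree less than $d$, let $f_p$ be $+1$ exactly on the graph of $p$. Any $d$ points of a graph determine it, so the VC dimension is at most $d$.

Given $p$ and $(w,a,b)\in(0,1)^3$, generate each task as follows, with noiseless workers.

- With probability $w$ the task is *planted*. Then $x$ is uniform on the graph, and independently $y=+1$ with probability $a$.
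- Otherwise $x$ is uniform on $\mathcal X$, and independently $y=+1$ with probability $b$.

Then $\operatorname{cov}(f_p)=4w(1-w)(a-b)(1-1/q)$. So the edge is at least $\gamma$ on the set
$$\Omega_\gamma=\{(w,a,b):2w(1-w)|a-b|\ge\gamma\}.$$

Fix a small $\gamma$. For each $q$, take a mechanism that guarantees margin $\epsilon>0$, with $\epsilon$ independent of $q$. Let $\Gamma_q(A,z)$ be the mean of $g_1$ when $p$ is uniform, the planted set is $A$, and the other reports are $z$. Pass to a subsequence along which these finitely many numbers converge, to $\Gamma(A,z)$.

The values of a uniform $p$ at $d$ distinct arguments are independent and uniform. So if $|A|\le d$, the law of the features is within $O(d^2/q)$ of uniform in total variation. Hence $\Gamma(A,z)=\Gamma(\emptyset,z)$ whenever $|A|\le d$.

Let $G_1$ and $G_0$ be the expectations of $\Gamma$ given that task 1 is, or is not, planted. On $\Omega_\gamma$ the two incentive constraints become
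$$waG_1+(1-w)bG_0\ge\epsilon,\qquad w(1-a)G_1+(1-w)(1-b)G_0\le-\epsilon.$$
Multiplying the first by $1-a$ and subtracting $a$ times the second gives $(b-a)G_0>0$.

If task 1 is not planted, then $|A|>d$ only when all $d+1$ other tasks are planted. Consequently
$$G_0=U\big(wa+(1-w)b\big)+w^{d+1}W(a)$$
for polynomials $U,W$ of degree at most $d+1$. They depend on $\gamma$ but not on $(w,a,b)$, and they are not both zero.

Normalize their joint coefficient vector to length one, and let $\gamma\to0$ along a sequence on which it converges. The limit is a nonzero pair $(U,W)$ satisfying $(b-a)G_0\ge0$ on all of $(0,1)^3$. Letting $b\to a$ from both sides gives $U(a)+w^{d+1}W(a)=0$ for all $w$ and $a$. Thus $U=W=0$, a contradiction. ∎

## 7 PERMUTATION STRATEGIES

Liu and Chen also use re-assigned tasks and the label prior to rule out the equilibrium in which everyone flips his signal [1, Theorem 4.3]. Two re-assigned tasks and one bit about the prior suffice for this. The use of a third moment with that bit follows [8].

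Call a strategy *informative* if the law of its report depends on the signal.

**Proposition 7.1.** *Suppose the workers have common error rates, the edge is positive, and the principal knows the sign of $\bar y=\mathbb Ey\neq0$. Take $d+6$ tasks, two of them assigned twice, with signals independent given the true labels. There is a mechanism in which truthful reporting is the strict best response to every informative symmetric profile. It is thus the only informative symmetric BNE.*

*Proof.* For worker $i$, take a twice-assigned task other than his own, with feature $x$ and reports $a_1,a_2$. From distinct remaining tasks take two reports $a_3,a_4$, a feature $x'$, an anchor, and $d$ features for learner B. Use the score (4) with
$$\omega=-\operatorname{sgn}(\bar y)\,(a_1-a_3)(a_2-a_4)\,(h(x)-h(x'))/8.$$
Under an informative symmetric profile, $\mathbb E[\hat y\mid y]=\alpha y+\text{const}$ with $\alpha\ne0$. Since $(y-\bar y)^2=1+\bar y^2-2\bar yy$,
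$$\mathbb E[\omega\mid h]=-\operatorname{sgn}(\bar y)\,\frac{\alpha^2}8\operatorname{Cov}\big((y-\bar y)^2,h(x)\big)=\frac{\alpha^2|\bar y|}4\operatorname{cov}(h).$$
As in (5), misreporting either signal costs $\delta_i\alpha^2|\bar y|\,\mathbb E[\operatorname{cov}(h)^2]/16$. This is positive by (B). ∎

## 8 EFFORT SENSITIVE WORKERS

Return to the setting without re-assignment. Suppose a worker pays a cost $\lambda>0$ to obtain his signal, and otherwise sees a fair coin.

**Proposition 8.1.** *Multiply a mechanism's payments by $a>0$. Exerting effort and reporting truthfully is a strict BNE if and only if $a$ times the margin exceeds $\lambda$.*

*Proof.* A worker who shirks plays a mixture of the two constant reports. The constant report $-s$ differs from truthful reporting exactly on signal $s$, so it loses $aL_i(s)$ and saves $\lambda$. Shirking is therefore strictly worse exactly when $aL_i(s)>\lambda$ for both $s$. The same inequalities deter misreporting after effort. ∎

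The worst-case payment range needed to buy effort is thus $\lambda/M$. It is $\Theta(\lambda/(\delta\gamma))$ once $N\ge Kd/(\delta\gamma)^2$. In the regime of small $\rho$ and $\gamma$ it is larger by a factor $\rho^{-1/2}\mu^{-\Theta(d)}$.

## 9 DISCUSSIONS AND CONCLUSION

Features can replace redundant labels entirely, and strict truthfulness does not require the classifier to converge. A small crowd has a price, however. When $\rho$ and $\gamma$ are small, every mechanism without re-assignment has a worst-case margin that is exponentially small in $d$.

We have not settled the case $N=d+3$ or the constant in the exponent, which our bounds place between $1/2$ and $3$ for large $d$. Our learners need consistency and optimization oracles for $\mathcal F$, and we make no claim of computational efficiency. Uninformative profiles can remain equilibria, so we do not extend the separate result [1, Theorem 6.1] on removing them.
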